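# ROBUST IDENTIFICATION OF PARTIALLY OBSERVED SYSTEMS: OPTIMAL RATES AND THE LIMITS OF SCHATTEN NORM REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the identification of a partially observed system from a single trajectory of length $T$, with no bound on its order and no stability margin. We assume instead that the Hankel operator of its predictor has a bounded Schatten $q$-norm, $1\le q<2$, and analyze a robust least squares estimate (LSE) that penalizes this norm. Under sub-Gaussian martingale noise, arbitrary feedback and known features of bounded average power, its in-sample squared prediction error is $\widetilde{\mathcal O}(T^{-2/(q+2)})$. For well-conditioned Gaussian features, its squared $\mathcal H_2$ error has this rate without logarithms, which is minimax optimal for white inputs. For scalar systems with white Gaussian inputs and noise, we prove two barriers. First, on the nuclear norm ball, where the robust LSE attains $T^{-2/3}$, least squares, ridge and kernel methods cannot beat $(T\log T)^{-1/2}$, even with the best of polynomially many tunings. Second, for horizons up to a constant times $T/\log T$, no convex orthogonally invariant penalty on the Hankel matrix improves on $T^{-2/3}$ uniformly over first-order systems, however it is tuned.

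## 1 INTRODUCTION

Regularization is widely used when a dynamical system must be learned from one short experiment. A recent manuscript (Anonymous, n.d.) derives it from robust optimization: protecting the LSE against errors in the empirical moment matrix amounts to adding a Schatten norm penalty. With a radius of order $1/\sqrt T$, chosen so that the uncertainty set covers the true moments, that work obtains a squared error of $\widetilde{\mathcal O}(1/T)$ for fully observed stable linear systems.

The standard LSE has the same rate, so the benefit of robustness appears there only in experiments. Nonlinear features and misspecification motivate that work but lie outside its analysis, and hidden states are left as future work.

In this paper, we ask whether regularization can improve the *exponent* of the error, which penalty improves it most, and how its radius should scale. For a fully observed stable system of fixed dimension, the LSE is already rate optimal (Jedra & Proutiere, 2020). We therefore consider hidden states, where the natural matrix to penalize is the Hankel matrix.

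The table shows our bounds on the worst-case squared $\mathcal H_2$ error over scalar systems whose Hankel singular values sum to at most one. Inputs and noise are white Gaussian, and the Hankel penalties use a horizon of order $T/\log T$.

| Estimator | Worst-case error |
|---|---|
| LSE, ridge or kernel method, best of polynomially many tunings | $\Omega((T\log T)^{-1/2})$ |
| Hankel nuclear norm, radius of order $T^{-1/2}$ | $\Omega(T^{-1/2})$ |
| Hankel Schatten $q$-norm, $1<q<2$, best radius | $\Theta(T^{-2/(q+2)})$ |
| Hankel nuclear norm, suitable radius of order $T^{-2/3}$ | $\Theta(T^{-2/3})$ |
| Any estimator | $\Omega(T^{-2/3})$ |

We make three contributions:

i. We prove an in-sample oracle inequality with leading constant one under sub-Gaussian martingale noise. It allows nonlinear features, arbitrary feedback and misspecification, and needs neither mixing nor excitation. It yields a data-driven radius that does not use the norm of the true system.

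ii. For well-conditioned Gaussian features, we bound the $\mathcal H_2$ error without logarithms. For square systems with white Gaussian inputs and noise and large $T$, a lower bound matches its dependence on the sample size, dimension, noise level and Schatten norm.

iii. For scalar systems with white Gaussian inputs and noise, we determine the limits of regularization. Estimators that are linear in the outputs lose a power of $T$. A radius large enough for coverage does too. No convex spectral penalty has a better worst-case exponent than the nuclear norm, even on first-order systems.

### FURTHER LITERATURE REVIEW

The nuclear norm heuristic for system order goes back to Fazel et al. (2001). The closest statistical result is that of Shah et al. (2012). For an atomic norm estimator based on frequency samples, they bound the squared $\mathcal H_2$ error in terms of the Hankel nuclear norm. Their bound decays as the inverse square root of the sample size and deteriorates as the poles approach the unit circle.

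Sun et al. (2022) analyze the Hankel nuclear norm with independent trajectories. Djehiche & Mazhar (2022) use one trajectory with white inputs, and their bounds grow with the order and the horizon. The survey of Tsiamis et al. (2023) notes the lack of a finite-sample analysis of this penalty for autoregressive input-output models. Pillonetto et al. (2016) compare it with kernel methods.

Other estimators are studied by Goldenshluger & Zeevi (2001), Oymak & Ozay (2019) and Sarkar et al. (2019). Lee (2020) obtains nearly parametric rates for low-order systems with white inputs, once $T$ exceeds the memory length, by truncating Hankel matrices of several sizes.

Our exponent has a classical origin. Hankel Schatten classes are Besov spaces (Peller, 2003), and Donoho & Johnstone (1998) found the minimax and linear minimax rates over Besov balls in white noise. Together, these results predict the scalar exponents $2/(q+2)$ and $1/2$. Our Lemma 2 is a finite version of Peller's dyadic argument. We also use the sorting argument of Candès et al. (2006) and the convexity argument of Koltchinskii et al. (2011). To our knowledge, the guarantees for the Hankel-penalized LSE itself, their validity under feedback, and the barrier for all convex spectral penalties are new.

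### NOTATION

For a matrix $X$, $\|X\|_q$ is the Schatten $q$-norm and $\|X\|$ is the operator norm. For a vector, $|\cdot|$ is the Euclidean norm. For a matrix sequence $\theta=(\theta_j)_{j\ge0}$, $|\theta|=(\sum_j\|\theta_j\|_2^2)^{1/2}$ is its $\mathcal H_2$ norm. We write $\langle\cdot,\cdot\rangle$ for the corresponding inner products. The positive constants $c,C$ may change from line to line, and they are universal unless stated otherwise. We assume $T\ge2$.

## 2 PROBLEM STATEMENT

We observe features $\phi_t\in\mathbb R^m$ and outputs

$$y_{t+1}=f_t+w_t\in\mathbb R^n,\qquad t=0,\dots,T-1,\tag{1}$$

where $f_t$ is determined by the past and $w_t$ is noise. Put $d=n+m$ and $\phi_t=0$ for $t<0$. We model $f_t$ by

$$(\theta*\phi)_t=\sum_{j\ge0}\theta_j\phi_{t-j},\qquad \theta_j\in\mathbb R^{n\times m}.\tag{2}$$

The model of Anonymous (n.d.) is the case $\theta_j=0$ for $j\ge1$. A partially observed system in innovation form,

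$$x_{t+1}=Ax_t+Bu_t+Fe_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0,$$

is the case $\phi_t=(y_t,u_t)$, $w_t=e_{t+1}$ and $\theta_j=C(A-FC)^j[F\ \ B]$.

The Hankel operator is $H(\theta)=[\theta_{i+j}]_{i,j\ge0}$, and its rank is the order of $\theta$. A bound on $\|H(\theta)\|_q$ restricts neither the order nor the distance of the poles from the unit circle. For example, the first-order systems

$$\theta^\eta_j=\eta\rho^j,\qquad \rho=\sqrt{1-\eta},\qquad 0<\eta\le1/2,\tag{3}$$

all have a single nonzero Hankel singular value, equal to one.

### 2.1 Least Squares Estimate

Let $\Theta_L$ be the set of sequences that vanish for $j\ge L$. We call $L$ the horizon and identify $\theta\in\Theta_L$ with $[\theta_0\ \cdots\ \theta_{L-1}]$. With $z_t=(\phi_t,\dots,\phi_{t-L+1})$, the LSE minimizes

$$\mathcal L(\theta)=\frac1T\sum_{t=0}^{T-1}|y_{t+1}-\theta z_t|^2=\operatorname{tr}\big(G(\theta)\widehat\Omega_T\big).$$

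Here $G(\theta)=[I\ \ {-\theta}]^\top[I\ \ {-\theta}]$, and $\widehat\Omega_T$ is the empirical second-moment matrix of $(y_{t+1},z_t)$. We define the in-sample prediction error, the empirical seminorm and the observed power by

$$\mathcal E(\theta)=\frac1T\sum_{t<T}|f_t-(\theta*\phi)_t|^2,\qquad |\theta|_T^2=\frac1T\sum_{t<T}|(\theta*\phi)_t|^2,\qquad P=\max\Big\{1,\frac1T\sum_{t<T}|\phi_t|^2\Big\}.$$

A short horizon misses lightly damped modes, while a long one fits noise. We use a long horizon and control the noise through robustness.

## 3 ROBUST LEAST SQUARES ESTIMATE

For $\theta\in\Theta_L$, we identify $H(\theta)$ with its leading $nL\times mL$ block, which contains all its nonzero entries. The adjoint of $H$ is given by $H^*(Z)_j=\sum_{a+b=j}Z_{ab}$ for $j<L$. We let an adversary perturb the cross-moments:

$$\mathcal U_T^{p,\epsilon}=\left\{\widehat\Omega_T+\begin{bmatrix}0&H^*(Z)\\H^*(Z)^\top&0\end{bmatrix}:\ \|Z\|_p\le\epsilon\right\}.$$

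Let $1/p+1/q=1$. The perturbation adds $-2\langle Z,H(\theta)\rangle$ to the objective, so duality of Schatten norms gives

$$\max_{\Omega\in\mathcal U_T^{p,\epsilon}}\operatorname{tr}\big(G(\theta)\Omega\big)=\mathcal L(\theta)+2\epsilon\|H(\theta)\|_q.\tag{4}$$

A *robust LSE* $\widehat\theta$ is any minimizer of (4) over $\Theta_L$. This is a convex problem, and a semidefinite program when $q=1$.

## 4 PERFORMANCE GUARANTEES

### 4.1 Assumptions

Each result states which of the following it uses.

**A1.** For some filtration $(\mathcal F_t)$, both $\phi_t$ and $f_t$ are $\mathcal F_t$-measurable. The noise $w_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[e^{v^\top w_t}\mid\mathcal F_t]\le e^{\sigma^2|v|^2/2}$ for all $v$.

**A2.** We have $f_t=(\theta^\star*\phi)_t$ for a deterministic $\theta^\star$ with $\|H(\theta^\star)\|_q\le R$, where $R>0$.

**A3.** The vector $(\phi_0,\dots,\phi_{T-1})$ is centered Gaussian, with covariance between $\alpha I$ and $\beta I$, where $\alpha>0$.

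**A4.** All $\phi_t\sim\mathcal N(0,I)$ and $w_t\sim\mathcal N(0,\sigma^2I)$ are independent.

Assumption **A3** allows feedback. It holds for a linear Gaussian loop started at rest if the map from the white driving noises to $\phi$ and its causal inverse have bounded $\mathcal H_\infty$ gains. Assumption **A4** is used only for lower bounds.

### 4.2 Error Bounds

**Theorem 1.** *(Oracle inequality). Assume **A1**. Let $1\le q<2$, $L\le2T$, $\delta\in(0,1)$ and $\Lambda=\log(4dTP/\delta)$. For a sufficiently large $C_q$ depending only on $q$, put*

$$\nu_r=C_q\,\sigma\Lambda\sqrt{\frac{rd}T},\qquad \epsilon_r=C_q\,\sigma\Lambda^3\sqrt{\frac{Pd}T}\;r^{\frac12-\frac1q}.$$

*With probability at least $1-\delta$, simultaneously for all integers $r\ge1$ and all radii $\epsilon\ge\epsilon_r$,*

$$\mathcal E(\widehat\theta)\le\inf_{\theta\in\Theta_L}\big\{\mathcal E(\theta)+4\epsilon\|H(\theta)\|_q\big\}+\nu_r^2 .$$

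The parameter $r$ acts as an effective order, and it can be selected from the data.

**Corollary 1.** *(Data-driven radius). In the setting of Theorem 1, assume also **A2** and take $L=2T$. Let $(\widehat r,\widehat\theta)$ minimize $\mathcal L(\theta)+4\epsilon_r\|H(\theta)\|_q+4\nu_r^2$ over $r\in\{1,2,4,\dots\}$ and $\theta\in\Theta_L$. With probability at least $1-\delta$,*

$$\mathcal E(\widehat\theta)\le C\Lambda^3\left[(R^2P)^{\frac q{q+2}}\Big(\frac{\sigma^2d}T\Big)^{\frac2{q+2}}+\frac{\sigma^2d}T\right],$$

*where $C$ depends only on $q$.*

The controller and the feature map affect this bound only through $P$. Recovering $\theta^\star$ itself requires excitation, and **A3** then also removes the logarithms. Define

$$\mathcal R_q=d\,R^{\frac{2q}{q+2}}\Big(\frac{\sigma^2}T\Big)^{\frac2{q+2}}.$$

**Theorem 2.** *(System identification errors). Assume **A1**–**A3**, and let $1\le q<2$ and $\delta\in(0,1)$. There are constants $c_0,C_1,C_2$ depending only on $(q,\alpha,\beta,\delta)$ with the following property. If $1\le L\le c_0T/(m+\log T)$ and $\epsilon=C_1\mathcal R_q/R$, then*

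$$\mathbb P\Big[|\widehat\theta-\theta^\star|^2\le C_2\big(\mathcal R_q+R^2/L\big)\Big]\ge1-\delta .$$

With the largest permitted horizon, $R^2/L$ is of lower order in $T$. The remaining term cannot be improved.

**Theorem 3.** *(Minimax lower bound). Assume **A4**, $n=m$, $1\le q\le2$ and $R^2T\ge\sigma^2n^{(q+2)/q}$. For every estimator $\widetilde\theta$, there is a system satisfying **A2** such that*

$$\mathbb P\big[|\widetilde\theta-\theta^\star|^2\ge\mathcal R_q/128\big]\ge1/7 .$$

## 5 COMPARISON WITH OTHER ESTIMATORS

Throughout this section, $n=m=\sigma=1$, assumption **A4** holds, and $f_t=(\theta^\star*\phi)_t$.

### 5.1 Least Squares and Kernel Methods

Call an estimator *linear* if, for each fixed input sequence, it is a linear function of the outputs. This includes the LSE with any horizon, ridge regression, and regularization with any fixed kernel. It also includes the estimator of Anonymous (n.d.) applied to $z_t$, because $\|G(\theta)\|_q=1+|\theta|^2$ when there is one output.

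**Theorem 4.** *(Barrier for linear estimators). Consider any $K$ linear estimators $\widetilde\theta^{(1)},\dots,\widetilde\theta^{(K)}$, where $2\le K\le\exp(cT^{1/3})$. There is a system $\theta^\star$ of order at most $C\log K$, with $\|H(\theta^\star)\|_1\le1$, such that*

$$\mathbb P\left[\min_{k\le K}|\widetilde\theta^{(k)}-\theta^\star|^2\ge\frac c{\sqrt{T\log K}}\right]\ge\frac12 .$$

The minimum is inside the probability. The bound therefore covers every rule that picks hyperparameters from a grid of $K$ values, including cross-validation and marginal likelihood. For grids of polynomial size, Theorem 2 with $q=1$ is better by a factor of order $T^{1/6}/\sqrt{\log T}$.

### 5.2 Convex Spectral Penalties

A *convex spectral penalty* is a proper convex function $\mathcal J:\mathbb R^{L\times L}\to\mathbb R\cup\{\infty\}$ with $\mathcal J(UXV)=\mathcal J(X)$ for all orthogonal $U,V$. Examples are Schatten and Ky Fan norms, their sums and squares, and constraints on them. Replacing the ball $\|Z\|_p\le\epsilon$ in Section 3 by any orthogonally invariant set also gives such a penalty.

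**Theorem 5.** *(Barrier for convex spectral penalties). Let $T\ge C$ and $1\le L\le cT/\log T$. In each case below, there is a first-order system $\theta^\star$ of the form (3) with the following property. With probability at least $0.9$, the stated bound holds simultaneously for all the listed penalties and all minimizers $\widehat\theta$ of $\mathcal L(\theta)+2\mathcal J(H(\theta))$ over $\Theta_L$.*

*(a) For all convex spectral penalties, $|\widehat\theta-\theta^\star|^2\ge cT^{-2/3}$.*

*(b) Given $q\in(1,2]$: for all $\mathcal J=\epsilon\|\cdot\|_q$ with $\epsilon\ge0$, $|\widehat\theta-\theta^\star|^2\ge cT^{-2/(q+2)}$.*

*(c) Given $\epsilon_0\in(0,1]$: for all $\mathcal J=\epsilon\|\cdot\|_1$ with $\epsilon\ge\epsilon_0$, $|\widehat\theta-\theta^\star|^2\ge c\,\epsilon_0$.*

In part (a), the penalty may be chosen with knowledge of both the data and the true system. Convexity forces it to shrink large singular values at least as much as small ones. A penalty that removes the noise at short lags must therefore distort a lightly damped mode. The multiscale method of Lee (2020) is not of this form, and the theorem does not apply to it.

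Part (c) concerns the principle of choosing the radius for coverage. For $q=1$, the uncertainty set contains the noise-free cross-moments only if $\epsilon\ge|T^{-1}\sum_tw_t\phi_t|$, which is of order $T^{-1/2}$. Such a radius forces a worst-case error of order at least $T^{-1/2}$. At the radius of order $T^{-2/3}$ in Theorem 2, the coverage probability tends to zero.

## 6 CONCLUDING REMARKS

With hidden states and no stability margin, Schatten norm regularization of the Hankel matrix improves the worst-case exponent of the LSE. In the scalar white Gaussian setting, the nuclear norm improves it from $1/2$ to $2/3$. No estimator does better on the nuclear norm ball, and no convex spectral penalty does better even on first-order systems.

Our results have limitations. The hard systems depend on $T$, so a fixed, well-damped system may be learned faster. Theorem 1 controls the in-sample error and weakens when $P$ is large. The constants are not optimized, and we report no experiments. It remains open whether logarithmic factors are necessary under arbitrary feedback.

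## REFERENCES

Anonymous. Robust system identification: Non-asymptotic guarantees and connection to regularization. Manuscript under double-blind review, n.d.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 2006.

B. Djehiche and O. Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625, 2022.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26(3), 1998.

M. Fazel, H. Hindi, and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*, 2001.

A. Goldenshluger and A. Zeevi. Nonasymptotic bounds for autoregressive time series modeling. *Annals of Statistics*, 29(2), 2001.

Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937, 2020.

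V. Koltchinskii, K. Lounici, and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5), 2011.

H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. arXiv:2011.10006, 2020.

A. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2, 1995.

S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *American Control Conference*, 2019.

V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao, and L. Ljung. Regularized linear system identification using atomic, nuclear and kernel-based norms: The role of the stability constraint. *Automatica*, 69, 2016.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

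T. Sarkar, A. Rakhlin, and M. Dahleh. Nonparametric finite time LTI system identification. arXiv:1902.01848, 2019.

P. Shah, B. N. Bhaskar, G. Tang, and B. Recht. Linear system identification via atomic norm regularization. arXiv:1204.0590, 2012.

Y. Sun, S. Oymak, and M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673, 2022.

A. Tsiamis, I. Ziemann, N. Matni, and G. Pappas. Statistical learning theory for control: A finite-sample perspective. *IEEE Control Systems Magazine*, 43(6), 2023.

# A APPENDIX

## A.1 PREPARATORY RESULTS

**Concentration.** Define $\xi(D)=T^{-1}\sum_{t<T}w_t^\top(D*\phi)_t$. For deterministic $D$ and $\gamma>0$, **A1** gives

$$\mathbb E\exp\big(\gamma T\xi(D)-\gamma^2\sigma^2T|D|_T^2/2\big)\le1 .$$

Taking $\gamma=\sqrt{2x/T}/(\sigma v)$ with $v,x>0$ and applying Markov's inequality yields

$$\mathbb P\big[\,|D|_T\le v,\ \ \xi(D)>\sigma v\sqrt{2x/T}\,\big]\le e^{-x}.\tag{5}$$

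We also use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). If $z$ has independent standard Gaussian or random sign entries, then $|z^\top Xz-\operatorname{tr}X|\le C(\|X\|_2\sqrt x+\|X\|x)$ with probability at least $1-2e^{-x}$.

**Truncation.** Let $\theta^{[M]}_j=(1-j/M)_+\theta_j$. This sequence is the average of $(e^{\mathrm ij\tau}\theta_j)_j$ against the Fejér probability density in $\tau$. Each modulation multiplies $H(\theta)$ on both sides by unitary operators. Moreover, $\|H(\theta)\|_2^2=\sum_j(j+1)\|\theta_j\|_2^2$. Hence, for $1\le q\le2$,

$$\|H(\theta^{[M]})\|_q\le\|H(\theta)\|_q,\qquad |\theta-\theta^{[M]}|^2\le\|H(\theta)\|_q^2/M.\tag{6}$$

**Lemma 1.** *Suppose that*

$$\xi(\Delta)\le\nu|\Delta|_T+\epsilon\|H(\Delta)\|_q\qquad\text{for all }\Delta\in\Theta_L.\tag{7}$$

*Then a robust LSE with radius $\epsilon$ satisfies, for every $\theta\in\Theta_L$,*

$$\mathcal E(\widehat\theta)+\big(|\widehat\theta-\theta|_T-\nu\big)^2\le\mathcal E(\theta)+4\epsilon\|H(\theta)\|_q+\nu^2 .$$

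*Proof.* Put $\Delta=\widehat\theta-\theta$. The objective (4) is $|\cdot|_T^2$ plus a convex function, so its value at $\theta$ exceeds its minimum by at least $|\Delta|_T^2$. Since $\mathcal L-\mathcal E+2\xi$ is constant,

$$\mathcal E(\widehat\theta)+|\Delta|_T^2\le\mathcal E(\theta)+2\xi(\Delta)+2\epsilon\|H(\theta)\|_q-2\epsilon\|H(\widehat\theta)\|_q .$$

Insert (7), use the triangle inequality, and complete the square. □

Let $\bar N$ be the power of two with $L\le\bar N<2L$. For each *level* $N\in\{1,2,4,\dots,\bar N\}$ and each $2N$-th root of unity $\omega$, define the *atom*

$$\psi_{N,\omega}=\big(\omega^{-j}/(2N)\big)_{0\le j<2N}.$$

There are fewer than $8L$ atoms. Each has $\ell^1$ norm one and satisfies $|\psi_{N,\omega}|^2=1/(2N)$. Put $\mu_N=1/2$ for $N<\bar N$ and $\mu_{\bar N}=1$.

**Lemma 2.** *Every $\Delta\in\Theta_L$ can be written as $\Delta=\sum_N\mu_N\sum_\omega\operatorname{Re}(c_{N,\omega}\psi_{N,\omega})$ with $c_{N,\omega}\in\mathbb C^{n\times m}$, where at each level*

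$$\sum_\omega\|c_{N,\omega}\|_q^q\le2\|H(\Delta)\|_q^q,\qquad\sum_\omega\|c_{N,\omega}\|_2^2\le2N|\Delta|^2.\tag{8}$$

*Moreover, arbitrary matrices $c'_\omega$ satisfy*

$$\Big|\sum_\omega\operatorname{Re}(c'_\omega\psi_{N,\omega})\Big|_T\le C\log(4N)\sqrt P\,\max_\omega\|c'_\omega\|.\tag{9}$$

*Proof.* Let $\Delta^{(N)}_j=N^{-1}\min\{j+1,2N-j-1\}_+\Delta_j$. With $k=j+1$, we have

$$\frac{\min\{k,2N-k\}_+}{2N}=\Big(1-\frac k{2N}\Big)_+-\Big(1-\frac kN\Big)_+ .$$

For $1\le k\le\bar N$, these terms sum over $N<\bar N$ to $1-k/\bar N$. The last level contributes $k/\bar N$, so $\Delta=\sum_N\mu_N\Delta^{(N)}$. Define

$$c_{N,\omega}=\sum_j\Delta_j^{(N)}\omega^j=\frac1N\sum_{a,b<N}\Delta_{a+b}\,\omega^{a+b}.$$

Discrete Fourier inversion gives the representation. Parseval's identity gives the second bound in (8).

The $2N$-th roots of unity form two cosets of the $N$-th roots. For either coset, the vectors $N^{-1/2}(\omega^a)_{a<N}$ are the columns of a unitary matrix $V$. The corresponding $c_{N,\omega}$ are the diagonal blocks of

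$$(V^\top\otimes I_n)\,[\Delta_{a+b}]_{a,b<N}\,(V\otimes I_m).$$

Taking a submatrix or deleting off-diagonal blocks does not increase a Schatten norm (Bhatia, 1997). This proves the first bound in (8).

Finally, for $|\zeta|=1$, the transfer function $\sum_j(\psi_{N,\omega})_j\zeta^j$ has modulus at most $\min\{1,(N|\zeta-\omega|)^{-1}\}$. These bounds sum over $\omega$ to at most $C\log(4N)$. Parseval's identity then gives (9). □

The next lemma is known for white inputs (Djehiche & Mazhar, 2022).

**Lemma 3.** *Assume **A3** and $L(m+\log(T/\delta))\le c(\alpha/\beta)^2T$. With probability at least $1-\delta$,*

$$\tfrac\alpha2|\theta|^2\le|\theta|_T^2\le2\beta|\theta|^2\qquad\text{for all }\theta\in\Theta_L.\tag{10}$$

*Proof.* We may treat the rows of $\theta$ separately, so let $n=1$. Set $\phi_t=0$ for $t\ge T$ and $\Gamma_k=\sum_t\phi_t\phi_{t-k}^\top$. Then

$$S(\theta):=\sum_{t\ge0}|(\theta*\phi)_t|^2=\sum_{i,j<L}\theta_i\Gamma_{j-i}\theta_j^\top .$$

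By **A3**, $\alpha T|\theta|^2\le\mathbb ES(\theta)\le\beta T|\theta|^2$. The Toeplitz structure gives

$$|S(\theta)-\mathbb ES(\theta)|\le|\theta|^2\sup_{|\zeta|=1}\|\Upsilon(\zeta)\|,\qquad\Upsilon(\zeta)=\sum_{|k|<L}(\Gamma_k-\mathbb E\Gamma_k)\zeta^k .$$

For a unit vector $b\in\mathbb C^m$, $b^*\Upsilon(\zeta)b$ is a centered quadratic form in a standard Gaussian vector. Its matrix has operator norm at most $2\beta L$ and Frobenius norm at most $\beta\sqrt{2LT}$.

Apply Hanson–Wright on a $1/4$-net of vectors $b$ and on $8L$ equally spaced points $\zeta$. By Bernstein's inequality for trigonometric polynomials, these points determine the supremum within a factor of two. With $x=m+\log(T/\delta)$, we get $\sup\|\Upsilon\|\le C\beta(\sqrt{LTx}+Lx)$ with probability at least $1-\delta/2$.

The terms of $S(\theta)$ with $t\ge T$ involve only the last $L-1$ features. Their sum is at most

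$$|\theta|^2\sup_{|\zeta|=1}\Big|\sum_{T-L<t<T}\phi_t\zeta^t\Big|^2\le C\beta Lx\,|\theta|^2$$

with probability at least $1-\delta/2$, by the same nets and the Gaussian tail bound. For small $c$, the two errors total at most $\alpha T|\theta|^2/2$. □

## A.2 PROOF OF THEOREM 1

*Proof.* Constants may depend on $q$. By Lemma 1, it suffices to prove (7) with $(\nu,\epsilon)=(\nu_r,\epsilon_r)$ for all $r$.

**Step 1: sparse combinations of atoms.** Let $\mathcal S_s$ consist of the sums $\sum_{i=1}^s\operatorname{Re}(a_ib_i^*\psi_i)$. Here the $\psi_i$ are atoms, and $a_i\in\mathbb C^n$ and $b_i\in\mathbb C^m$ have norm at most one. We claim that, with probability at least $1-\delta$,

$$\xi(D)\le C\sigma\sqrt{\frac{sd\Lambda}T}\Big(|D|_T+\frac{\sqrt P}T\Big)\qquad\text{for all }s\le8Lm,\ D\in\mathcal S_s.\tag{11}$$

The stacked noise is a $\sigma^2$-sub-Gaussian vector in $\mathbb R^{nT}$. So, with probability at least $1-\delta/2$,

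$$T^{-1}\sum_t|w_t|^2\le C\sigma^2d\Lambda.\tag{12}$$

Restrict $a_i,b_i$ to nets of the unit balls with mesh $(16LmT^2)^{-1}$. This gives a deterministic set $\mathcal N_s\subset\mathcal S_s$ with $\log\#\mathcal N_s\le Csd\log(4dT)$. By Young's inequality, each $D\in\mathcal S_s$ has an approximant $D'\in\mathcal N_s$ with $|D-D'|_T\le\sqrt P/T^2$ and $|D'|_T\le s\sqrt P$.

Apply (5) to every $s$, every $D'\in\mathcal N_s$ and every integer $k\ge0$, with

$$v=2^k/T,\qquad x=\log\#\mathcal N_s+s+k+\log(4/\delta).$$

The failure probabilities sum to less than $\delta/2$. For a given $D'$, take the least $k$ with $v\ge|D'|_T$. Then $v\le2|D'|_T+1/T$ and $k\le C\Lambda$, which proves (11) for $D'$. By (12) and Cauchy–Schwarz, $|\xi(D-D')|\le C\sigma\sqrt{d\Lambda P}/T^2$. This proves (11).

**Step 2: sorting the singular values.** If $r>T$, then (7) follows from (12) and Cauchy–Schwarz. So let $r\le T$, fix $\Delta\ne0$, and put $h=\|H(\Delta)\|_q$.

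At each level $N$, expand all $c_{N,\omega}$ by their singular value decompositions. Sort the resulting rank-one terms by decreasing singular value. By (8), the $k$-th singular value is at most $2hk^{-1/q}$. Across all levels, there are at most $8Lm$ terms.

For $i\ge0$, let $D_{N,i}$ be the sum of the terms of $\sum_\omega\operatorname{Re}(c_{N,\omega}\psi_{N,\omega})$ in positions $2^ir<k\le2^{i+1}r$. The part of any $c_{N,\omega}$ in this group has operator norm at most $\tau_i=2h(2^ir)^{-1/q}$. Applying (9), and then (11) to $D_{N,i}/\tau_i$, we get

$$|D_{N,i}|_T\le C\Lambda\sqrt P\,\tau_i,\qquad\xi(D_{N,i})\le C\sigma\Lambda^{3/2}\sqrt{Pd/T}\;h\,(2^ir)^{\frac12-\frac1q}.$$

There are at most $C\Lambda$ levels, and both series in $i$ converge because $q<2$. Thus $D=\sum_{N,i}\mu_ND_{N,i}$ satisfies

$$|D|_T\le C\Lambda^2\sqrt P\,hr^{-1/q},\qquad\xi(D)\le C\sigma\Lambda^{5/2}\sqrt{Pd/T}\;hr^{\frac12-\frac1q}.$$

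The sequence $(\Delta-D)/(2h)$ lies in $\mathcal S_s$ for some $s\le\min\{C\Lambda r,8Lm\}$. Since $1/T\le r^{-1/q}$, (11) gives

$$\xi(\Delta-D)\le C\sigma\Lambda\sqrt{rd/T}\,\big(|\Delta|_T+C\Lambda^2\sqrt P\,hr^{-1/q}\big).$$

Adding the bounds on $\xi(D)$ and $\xi(\Delta-D)$ proves (7). □

## A.3 PROOF OF COROLLARY 1

*Proof.* Let $\pi(h)=\min_r(\epsilon_rh+\nu_r^2)$, where $r$ ranges over powers of two. This function is nonnegative, nondecreasing and concave, hence subadditive. On the event of Section A.2, every $\Delta\in\Theta_L$ satisfies

$$\xi(\Delta)\le\tfrac18|\Delta|_T^2+2\pi(\|H(\Delta)\|_q).$$

The sequence $\theta=2(\theta^\star)^{[2T]}-(\theta^\star)^{[T]}$ lies in $\Theta_{2T}$ and agrees with $\theta^\star$ at all lags below $T$. Thus $\mathcal E(\theta)=0$, and $\|H(\theta)\|_q\le3R$ by (6). For $\Delta=\widehat\theta-\theta$, we have $|\Delta|_T^2=\mathcal E(\widehat\theta)$. Comparing the objective at $\widehat\theta$ and $\theta$ gives

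$$\mathcal E(\widehat\theta)\le2\xi(\Delta)+4\pi(3R)-4\pi(\|H(\widehat\theta)\|_q)\le\tfrac14\mathcal E(\widehat\theta)+8\pi(3R).$$

To bound $\pi(3R)$, take the least power of two $r\ge\max\{1,(R^2PT/(\sigma^2d))^{q/(q+2)}\}$. □

## A.4 PROOF OF THEOREM 2

*Proof.* Constants may depend on $(q,\alpha,\beta,\delta)$. Put $r=(R^2T/\sigma^2)^{q/(q+2)}$, so that

$$\mathcal R_q=\sigma^2rd/T=\sigma d\,T^{-1/2}r^{\frac12-\frac1q}R .$$

Let $\mathcal G$ be the event (10) for the horizon $4L$, which accommodates all atoms. By Lemma 3, $\mathbb P[\mathcal G]\ge1-\delta/3$.

Define $\Xi_{N,\omega}\in\mathbb C^{n\times m}$ by $\xi(\operatorname{Re}(c\,\psi_{N,\omega}))=\operatorname{Re}\operatorname{tr}(\Xi_{N,\omega}^*c)$ for all matrices $c$. On $\mathcal G$, unit vectors $a,b$ satisfy $|\operatorname{Re}(ab^*\psi_{N,\omega})|_T^2\le\beta/N$. Applying (5) on $1/4$-nets of the two unit spheres gives

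$$\mathbb P\big[\mathcal G,\ \|\Xi_{N,\omega}\|>v_N\sqrt x\,\big]\le e^{-x}\quad\text{for }x\ge1,\qquad v_N=C\sigma\sqrt{\frac d{NT}}.\tag{13}$$

Let $x_N=(Nd/r)^{1/q-1/2}$. Call $(N,\omega)$ *small* if $x_N>1$ and $\|\Xi_{N,\omega}\|\le v_N\sqrt{x_N}$, and *large* otherwise. Fix $\Delta\in\Theta_L$ and expand $\xi(\Delta)$ by Lemma 2.

By Hölder's inequality and (8), the small indices at level $N$ contribute at most

$$v_N\sqrt{x_N}\sum_\omega\|c_{N,\omega}\|_1\le2v_N\sqrt{x_N}(Nd)^{1-\frac1q}\|H(\Delta)\|_q\le C\,\frac{\mathcal R_q}R\,x_N^{-1/2}\|H(\Delta)\|_q .$$

The factors $x_N^{-1/2}$ have a bounded sum over the levels with $x_N>1$.

The large indices at level $N$ contribute at most $Y_N|\Delta|$, where $Y_N^2=2N\sum_{\omega\text{ large}}\|\Xi_{N,\omega}\|_2^2$. Integrating (13) gives

$$\mathbb E[Y_N^2\mathbf 1_{\mathcal G}]\le CN^2d\,v_N^2e^{-x_N/2}\le C\mathcal R_q\,\frac{Nd}r\,e^{-x_N/2}.$$

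The sum of $\sqrt{Nd/r}\,e^{-x_N/4}$ over powers of two $N$ is bounded uniformly in $r/d$. By Markov's inequality, $\mathbf 1_{\mathcal G}\sum_NY_N\le C\sqrt{\mathcal R_q}$ with probability at least $1-\delta/3$. Together with (10), this proves (7) with $\nu=C\sqrt{\mathcal R_q}$ and $\epsilon=C_1\mathcal R_q/R$.

Now take $\theta=(\theta^\star)^{[L]}$. By (6) and **A3**, $\mathbb E\,\mathcal E(\theta)\le\beta R^2/L$. So $\mathcal E(\theta)\le CR^2/L$ with probability at least $1-\delta/3$. Lemma 1 gives $|\widehat\theta-\theta|_T^2\le C(\mathcal R_q+R^2/L)$, and the claim follows from (10) and (6). □

## A.5 PROOF OF THEOREM 3

*Proof.* We use Assouad's method. Let $r$ be as in Section A.4, so that $r\ge n$. Put $\ell=\lfloor r/n\rfloor$ and $a=\sigma/(2\sqrt T)$. Draw $\theta^\star\in\Theta_\ell$ with $\ell n^2$ independent entries, each uniform on $\{\pm a\}$. Its Hankel matrix has rank at most $r$ and Frobenius norm at most $ra$. Hence $\|H(\theta^\star)\|_q\le r^{1/q+1/2}a\le R$.

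Two systems that differ in one sign give data distributions with Kullback–Leibler divergence at most $2a^2T/\sigma^2=1/2$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. It therefore gets at least $1/8$ of the signs wrong with probability at least $1/7$. On that event, its squared error is at least $\ell n^2a^2/8\ge\mathcal R_q/128$. Some fixed $\theta^\star$ attains at least this average probability. □

## A.6 PROOF OF THEOREM 4

*Proof.* Let $s=\lceil C_0\log K\rceil$ for a large constant $C_0$. If the constant in the hypothesis is small, then $s\le T^{1/3}$ and $T$ is large. Put

$$M=s\big\lfloor\sqrt{T/s^3}\big\rfloor,\qquad N=4M,\qquad\rho=2^{-1/N}.$$

Then $M\ge s$ and $\frac12\sqrt{T/s}\le M\le\sqrt{T/s}$.

**The systems.** For $\vartheta\in\mathbb R^M$, define

$$(\mathcal B\vartheta)_j=\sqrt{2/N}\,\rho^j\sum_{k=1}^M\vartheta_k\cos(2\pi kj/N).$$

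The normalized cosines are orthonormal on $0\le j<N$, where $\rho^j\ge1/2$. So $\mathcal B$ has a left inverse $\mathcal C$ of norm at most $2$. Each $\mathcal Be_k$ has order at most two and Hankel nuclear norm at most $\sqrt{2/N}/(1-\rho^2)\le\sqrt{2N}$.

Split $\{1,\dots,M\}$ into $s$ groups of equal size. Independently for each group $i$, draw a uniform index $k_i$ and a random sign $\varepsilon_i$. Set

$$\vartheta=\frac1{s\sqrt{2N}}\sum_{i=1}^s\varepsilon_ie_{k_i},\qquad\theta^\star=\mathcal B\vartheta .$$

Then $\theta^\star$ has order at most $2s$ and $\|H(\theta^\star)\|_1\le1$. Also $|\vartheta|^2\ge1/(8\sqrt{sT})\ge s/(8T)$.

Write the outputs as $y=U\vartheta+w$. Condition on inputs that satisfy (10) for the horizon $N$, an event of probability at least $3/4$. Each successive block of $N$ entries of $\mathcal B\vartheta$ is half the previous one, and a delay does not increase $|\cdot|_T$. Hence $\|U\|\le2\sqrt{2T}\le3\sqrt T$.

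**One linear estimator.** Write $\mathcal C\widetilde\theta=By$, so that $|By-\vartheta|\le2|\widetilde\theta-\theta^\star|$. Let $\Pi$ project onto the left singular vectors of $B$ with singular value above $1/(12\sqrt T)$, and let $\kappa$ be its rank.

Suppose first that $\kappa\ge M/100$. Given $\vartheta$, the vector $\Pi(By-\vartheta)$ is Gaussian in $\kappa$ dimensions, with covariance at least $I/(144T)$. Bounding its density by the maximum gives

$$\mathbb P\big[|By-\vartheta|^2\le c\kappa/T\big]\le(144ec)^{\kappa/2}\le e^{-\kappa}\le e^{-s/100}$$

for small $c$. Here $\kappa/T\ge1/(200\sqrt{sT})$.

Suppose next that $\kappa<M/100$. The sum $\sum_i\Pi_{k_ik_i}$ has independent terms in $[0,1]$ and mean below $s/100$. By Hoeffding's inequality, it is at most $s/8$ except with probability $e^{-cs}$. Hanson–Wright for the signs then gives $|\Pi\vartheta|^2\le|\vartheta|^2/4$, except with further probability $2e^{-cs}$.

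On this event, put $v=(I-\Pi)\vartheta/|\vartheta|$. Then $|v|\le1$ and $|B^\top v|\le1/(12\sqrt T)$, and

$$\langle v,\vartheta\rangle\ge\tfrac34|\vartheta|,\qquad|\langle v,BU\vartheta\rangle|\le\tfrac14|\vartheta|,\qquad\mathbb P\big[\langle v,Bw\rangle>\tfrac14|\vartheta|\ \big|\ \vartheta\big]\le e^{-s/2}.$$

Outside the last event, $|By-\vartheta|\ge|\vartheta|/4$.

In both cases, $|\widetilde\theta-\theta^\star|^2\ge c/\sqrt{sT}$ except with probability $4e^{-cs}$. For large $C_0$, a union bound over the $K$ estimators costs at most $1/4$. Averaging over the inputs and then fixing a suitable $\vartheta$ proves the claim. □

## A.7 PROOF OF THEOREM 5

*Proof.* In cases (a) and (b), let $\eta=10^{-3}T^{-2/(q+2)}$, with $q=1$ in case (a). In case (c), let $\eta=\epsilon_0/31$. Take $\theta^\star=\theta^\eta$ from (3). Then

$$|\theta^\star|^2=\eta,\qquad H(\theta^\star)=kk^\top,\qquad k=(\sqrt\eta\,\rho^j)_{j\ge0},\qquad|k|=1 .$$

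We show that $|\widehat\theta-\theta^\star|^2>\eta/400$. If $L\le1/\eta$, the lags $j\ge L$ alone contribute $\eta(1-\eta)^L\ge\eta/4$. So assume $L>1/\eta$. Finite vectors and matrices are extended by zeros.

**Step 0: an event that does not depend on the penalty.** Identify the functional $\xi$ on $\Theta_L$ with a vector in $\mathbb R^L$. Let $\Psi$ be the lower triangular Toeplitz operator with first column $\theta^\star$. Its norm is at most $\sum_j\theta_j^\star\le2$. We work on the event that (10) holds with $\alpha=\beta=1$ and

$$|\theta^\star_{\ge L}|_T\le10|\theta^\star_{\ge L}|,\qquad|\xi|\le1,\qquad|\Psi\xi|\le\sqrt\eta.\tag{14}$$

Subscripts restrict the lags. In cases (a) and (b), we also require

$$|\xi_{<\ell}|\ge2\sqrt\eta,\qquad\text{where }\ \ell=\lceil16T\eta\rceil\le17T\eta\le1/\eta<L.\tag{15}$$

By Lemma 3 and Markov's inequality, (10) and the first bound in (14) each fail with probability at most $0.01$. Given inputs satisfying (10), $\xi$ is centered Gaussian with covariance between $I/(2T)$ and $2I/T$. So the other two bounds in (14) each fail with probability at most $2L/T$, and (15) fails with probability at most $\mathbb P[\chi^2_\ell<\ell/2]$. For large $T$, the total is below $0.1$.

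Suppose that on this event some minimizer has $|\Delta|\le\sqrt\eta/20$, where $\Delta=\widehat\theta-\theta^\star$. Then $0<|\widehat\theta|\le2\sqrt\eta$. Put $g=-\frac12\nabla\mathcal L(\widehat\theta)$. By (10) and (14),

$$|g-\xi|\le\sqrt2\,|\Delta|_T\le\sqrt2\big(\sqrt2|\Delta_{<L}|+10|\Delta_{\ge L}|\big)\le15|\Delta|\le\sqrt\eta.\tag{16}$$

The domain of $\mathcal J$ is convex, is orthogonally invariant and contains $X=H(\widehat\theta)\ne0$. It therefore contains a neighborhood of zero, and the subdifferential chain rule applies. Thus $g=H^*(Z)$ for some $Z\in\partial\mathcal J(X)$.

A matrix and any subgradient of a convex spectral penalty at that matrix have a simultaneous ordered singular value decomposition (Lewis, 1995):

$$X=\sum_is_iu_iv_i^\top,\qquad Z=\sum_iz_iu_iv_i^\top,\qquad s_1\ge s_2\ge\dots\ge0,\qquad z_1\ge z_2\ge\dots\ge0 .$$

Let $\mathcal I=\{i:s_i\ge1/2\}$.

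**Step 1: the mode appears among the large singular values.** Every column of $H(\Delta)$ has norm at most $|\Delta|$, and $\sum_jk_j\le2/\sqrt\eta$. Hence $|Xk-k|=|H(\Delta)k|\le1/10$. Since $X$ is symmetric, the spectral subspace of its eigenvalues in $(-1/2,1/2)$ carries at most $0.04$ of $|k|^2$. Therefore

$$\sum_{i\in\mathcal I}\langle v_i,k\rangle^2\ge0.96.\tag{17}$$

In particular, $z_*=\min_{i\in\mathcal I}z_i$ is well defined.

**Step 2: preserving the mode requires a weak penalty.** We have

$$\Psi+\Psi^\top\succeq\eta\,[\rho^{|a-b|}]_{a,b\ge0}\succeq\eta\,[\rho^{a+b}]_{a,b\ge0}=kk^\top .$$

The second inequality holds because $[\rho^{|a-b|}-\rho^{a+b}]$ is the covariance of a stationary Gaussian first-order autoregression conditioned on its initial value.

The sequence $D=\Psi^\top\widehat\theta$ lies in $\Theta_L$ and satisfies $H(D)=X\Psi$. By (17),

$$\langle g,D\rangle=\langle Z,X\Psi\rangle=\sum_iz_is_i\,v_i^\top\Psi v_i\ge\frac12\sum_iz_is_i\langle v_i,k\rangle^2\ge\frac{z_*}5 .$$

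On the other hand, (14) and (16) give $\langle g,D\rangle=\langle\Psi g,\widehat\theta\rangle\le3\sqrt\eta\cdot2\sqrt\eta$. Thus

$$z_*\le30\eta.\tag{18}$$

In case (c), $z_*=\epsilon\ge31\eta$. This contradicts (18) and proves (c).

**Step 3: removing the noise requires a strong penalty.** Let $\Pi$ project onto the first $\ell$ coordinates. For $j<\ell$, the entry $g_j$ is an antidiagonal sum of at most $\ell$ entries of $\Pi Z\Pi$. By (15), (16) and Cauchy–Schwarz,

$$\sqrt\eta\le|g_{<\ell}|\le\sqrt\ell\,\|\Pi Z\Pi\|_2.\tag{19}$$

*Case (a).* The terms of $Z$ with $i\notin\mathcal I$ form a matrix of operator norm at most $z_*$. They contribute at most $30\eta\sqrt\ell$ to $\|\Pi Z\Pi\|_2$.

For $i\in\mathcal I$, use $u_i=Xv_i/s_i$ and $v_i=Xu_i/s_i$. Every row of $X$ has norm at most $2\sqrt\eta$, so every coordinate of $u_i$ and $v_i$ is at most $4\sqrt\eta$ in modulus. Hence $|\Pi u_i||\Pi v_i|\le16\ell\eta$. Since $|g|\le2$ by (14) and (16),

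$$\sum_{i\in\mathcal I}z_i\le2\sum_iz_is_i=2\langle g,\widehat\theta\rangle\le8\sqrt\eta .$$

Insert these bounds in (19), divide by $\sqrt\eta$, and use $\ell\le17T\eta$:

$$1\le30\ell\sqrt\eta+128\ell^{3/2}\eta\le510\,T\eta^{3/2}+9000\,T^{3/2}\eta^{5/2}.$$

For $\eta=10^{-3}T^{-2/3}$, the right side is less than one. This contradiction proves (a).

*Case (b).* Here $z_i=\lambda s_i^{q-1}$ for some $\lambda\ge0$, and (18) gives $\lambda\le60\eta$. By Jensen's inequality, every column of $Z$ satisfies

$$|Ze_a|^2=\lambda^2\sum_is_i^{2(q-1)}v_{i,a}^2\le\lambda^2|Xe_a|^{2(q-1)}\le\lambda^2(4\eta)^{q-1}.$$

So (19) gives $\sqrt\eta\le120\,\ell\,\eta^{(q+1)/2}$, and hence $1\le2040\,T\eta^{(q+2)/2}$. For $\eta=10^{-3}T^{-2/(q+2)}$, the right side is less than one. This contradiction proves (b). □
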